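# The Optimal Exploration Budget for Outer Loop Link Adaptation and Monotone Noisy Binary Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station corrects its transmission rate by trying rate offsets and observing which packets fail. The offsets form a bandit with $K$ arms and ordered block error rates. The task is to find where these rates cross a target $\alpha$, within a tolerance $\epsilon$ and with failure probability at most $\delta$. For large $K$, the smallest budget for this task was known to leading order only when $\ln(1/\delta)=o(\ln K)$. We determine it up to a factor $1+O((\ln K)^{-1/3})$, uniformly over all targets, all $\delta\le 1/3$ and all $\epsilon\le\frac12\min(\alpha,1-\alpha)$. The answer is an explicit minimum over three variables, which for small $\epsilon$ becomes
$$\frac{2\alpha(1-\alpha)}{\epsilon^2}\Big(\sqrt{\ln K}+\sqrt{2\ln(1/\delta)}\Big)^2 .$$
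A weighted bisection algorithm attains this budget, and a matching lower bound holds for every adaptive algorithm. We also obtain the exact second-order constant when $\ln\ln K\ll\ln(1/\delta)\ll\ln K$, and show that the problem is strictly harder than binary search with a known noise level.

## I. Introduction

Cellular systems choose transmission rates from channel reports that may be biased or stale. Outer Loop Link Adaptation (OLLA) adds an offset to the reported rate and tunes it from acknowledgement (ACK/NACK) feedback, so that the Block Error Rate (BLER) stays near a target. Every trial of an offset uses a real packet. It therefore matters how many trials are needed.

Saishankar and Kalyani [1] modelled the offsets as the arms of a Multi-Armed Bandit (MAB) with ordered means. They gave a Probably Approximately Correct (PAC) binary search that repeats each comparison. With $d$ the Bernoulli Kullback–Leibler divergence, their Theorem 1 prescribes a total of
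$$\log_2K\cdot\frac{\ln(\log_2K/\delta)}{\min\{d(\alpha,\alpha-\epsilon),\,d(\alpha,\alpha+\epsilon)\}}\tag{1}$$
pulls.

The same model had been introduced by Karp and Kleinberg [2] as a form of noisy binary search. They showed that $\Theta(\epsilon^{-2}\ln K)$ pulls are necessary and sufficient for constant $\alpha$ and $\delta$. The best bound that we know of is due to Gretta and Price [3]. For fixed $\alpha$ and $\epsilon<\frac12\min(\alpha,1-\alpha)$, their algorithm uses
$$\frac1C\Big(\ln K+O\big(\ln^{2/3}K\,\ln^{1/3}(1/\delta)+\ln(1/\delta)\big)\Big)\tag{2}$$
pulls. Here $C$ is the capacity, in nats, of the binary channel with output means $\alpha\pm\epsilon$. They also prove that the term $(\ln K)/C$ is necessary. Once $\delta$ is polynomially small in $K$, their bounds differ by an unspecified constant factor. The work in [4], [5] on monotone thresholding bandits also leaves constant factors open.

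Sharper results exist for the fixed-noise problem, in which every mean equals $\frac12\pm\epsilon$. Burnashev and Zigangirov [6] analysed a version of Horstein's bisection scheme [7]. The work in [8] bounds the worst-case cost with a square-root second-order term, and [9] finds the leading constants of the expected cost. These algorithms rely on every arm being at distance $\epsilon$ from the target.

Our contributions are the following.

- We give an algorithm with an explicit, non-asymptotic budget (Theorem 1). The two logarithms that are multiplied in (1) combine additively, up to a square-root cross term.
- We prove a matching lower bound (Theorem 2). This is the main part of the paper. It needs instances in which the arms on one side of the crossing lie inside the tolerance band.
- We deduce the leading term of the optimal budget for all $\delta\le1/3$, over the whole range of $(\alpha,\epsilon)$ treated in [3] (Theorem 3). We also replace the middle term of (2) by a square-root term, with the exact constant when $\ln\ln K\ll\ln(1/\delta)\ll\ln K$ (Corollary 1).

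### A. Brief Outline

Section II gives the model, and Section III defines the budget function. Section IV presents and analyses the algorithm. Section V proves the lower bound. Section VI combines the two bounds and compares them with earlier approaches.

## II. System Model

There are $K\ge3$ arms with unknown BLERs $\alpha_1\le\dots\le\alpha_K$. In the notation of [1], $K=2L+1$ and the target success probability is $\beta=1-\alpha$. A pull of arm $i$ returns an independent NACK indicator $Y\sim\mathrm{Ber}(\alpha_i)$. Put
$$a=\alpha-\epsilon,\qquad b=\alpha+\epsilon,\qquad 0<a<b<1 .$$
A cut $j\in\{0,\dots,K\}$ is *valid* if $\alpha_j<b$ and $\alpha_{j+1}>a$, with the conventions $\alpha_0=0$ and $\alpha_{K+1}=1$. Let $N^*(K,\delta)$ be the least $N$ for which some adaptive, possibly randomized algorithm makes at most $N$ pulls and returns a valid cut with probability at least $1-\delta$ on every instance.

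This is the criterion of [2], [3]. It is also what the proof in [1] controls, since a cut is valid exactly when neither of the two wrong eliminations considered there has occurred. If some arm has BLER in $(a,b)$, then so does one of the arms next to a valid cut.

The statement in [1] asks for a single arm with BLER in $[a,b]$, given that one exists. No finite budget guarantees this for $\delta<1/2$. The two-arm instances $(a-\eta,b)$ and $(a,b+\eta)$ have different answers and become indistinguishable as $\eta\to0$.

We call $(\alpha,\epsilon)$ *admissible* if

1. $\epsilon\le\frac12\min(\alpha,1-\alpha)$, or
2. $\alpha=\frac12$.

Admissibility is needed only from Section V onwards. Constants in $O(\cdot)$ and $\asymp$ depend only on an upper bound for $\varrho=\max\{b/a,(1-a)/(1-b)\}$. In case 1 we have $\varrho\le3$, so they are absolute.

For $x\in(0,1)$ write $\theta_x=\ln\frac{x}{1-x}$, $\sigma_x^2=x(1-x)$, $x[1]=x$ and $x[0]=1-x$. Let $\sigma=\sigma_\alpha$. Direct calculation gives
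$$y-x=2\sigma_x\sigma_y\sinh\frac{\theta_y-\theta_x}{2},\qquad \sigma_x=\frac1{2\cosh(\theta_x/2)},\tag{3}$$
$$d(x,z)=d(x,y)+d(y,z)+(x-y)(\theta_y-\theta_z).\tag{4}$$
Variances on $[a,b]$ differ by a factor of at most $\varrho$. Taylor's theorem therefore gives, for $x,z\in[a,b]$,
$$d(x,z)\asymp\frac{(x-z)^2}{\sigma^2}\asymp\sigma_x^2(\theta_x-\theta_z)^2 .\tag{5}$$
The last expression is the variance of $\ln(x[Y]/z[Y])$ for $Y\sim\mathrm{Ber}(x)$. Also $d(x,z)\le\ln\varrho$.

## III. The Exploration Budget as an Optimization Problem

The mutual information of a binary channel with output means $x,y$ and input weights $s,1-s$ is
$$I(s;x,y)=s\,d(x,z)+(1-s)\,d(y,z),\qquad z=sx+(1-s)y .$$
Thus $C=\max_sI(s;a,b)$. For $k,\ell>0$ define
$$\boxed{\;\mathcal T(k,\ell)=\min_{\substack{0<s<1\\ a<x<y<b}}\ \max\left\{\frac{k}{I(s;x,y)},\ \frac{\ell}{s\,d(x,a)},\ \frac{\ell}{(1-s)\,d(y,b)}\right\}.}\tag{6}$$
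The first term is the time needed to search $e^k$ positions through the weakened channel $(x,y)$. The other two are the times needed to gather evidence $\ell$ that one side of the crossing lies inside the tolerance band.

The function $\mathcal T$ is nondecreasing in each argument, homogeneous of degree one, and at least $k/C$. We set $\mathcal T(k,0)=\lim_{\ell\downarrow0}\mathcal T(k,\ell)$.

The objective in (6) diverges at the boundary of its domain, so a minimizer $(q,u,v)$ exists. With it we associate
$$T=\mathcal T(k,\ell),\quad R=\frac kT,\quad E=\frac\ell T,\quad \bar q=1-q,\quad w=qu+\bar qv,$$
$$\mu_1=\frac{\theta_w-\theta_u}{\theta_u-\theta_a},\qquad \mu_2=\frac{\theta_v-\theta_w}{\theta_b-\theta_v},\qquad \Gamma=R+(\mu_1+\mu_2)E .$$

**Lemma 1.** *The point $(q,u,v)$ maximizes $I(s;x,y)$ subject to $s\,d(x,a)=(1-s)\,d(y,b)=E$, and the maximum is $R$. Moreover,*
$$d(u,w)+\mu_1d(u,a)=d(v,w)+\mu_2d(v,b)=\Gamma .\tag{7}$$

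*Proof.* At every minimizer the first term of (6) equals $T$. Otherwise, raising $x$ and lowering $y$ slightly would reduce the maximum. If the second term were below $T$, lowering $x$ slightly would give a minimizer whose first term is below $T$, which is impossible. The third term is treated likewise. For the same reason, no point satisfying the two constraints has $I>R$.

The two constraints have independent gradients, so Lagrange's rule applies. At $(q,u,v)$,
$$\partial_xI=q(\theta_u-\theta_w),\qquad \partial_yI=\bar q(\theta_v-\theta_w),\qquad \partial_sI=d(u,w)-d(v,w).$$
The equations in $x$ and $y$ identify the multipliers as $\mu_1$ and $\mu_2$. The equation in $s$ is the first equality of (7). Averaging its two sides with weights $q,\bar q$ gives $\Gamma$. ∎

## IV. Proposed PAC Solution with Optimal Sampling

Arm $i$ is represented by the interval $(i-1,i]$. The algorithm performs probabilistic bisection [6], [7] at a fixed quantile, as in [3], but updates as if the channel were $(u,v)$. Cautious updates of this kind appear in [2]. Here their size is set by (6), and the answer is read from two likelihood ratios.

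**Algorithm 1: Bisection with Two Likelihood Ratios**

1. Let $m=\lceil\log_2(K+1)\rceil$, $k=\ln K$ and $\ell=\ln(2m/\delta)$. Take $(q,u,v)$ from (6), and let $N=\lceil\mathcal T(k,\ell)\rceil$. Set $W=F=G\equiv1$ on $(0,K]$.
2. For $t=1,\dots,N$:
   - Find $z_t$ with $\int_{z_t}^KW=qK$. Pull arm $\lceil z_t\rceil$ and observe $Y_t$.
   - On $z>z_t$, multiply $W$ by $u[Y_t]/w[Y_t]$ and $F$ by $u[Y_t]/a[Y_t]$.
   - On $z\le z_t$, multiply $W$ by $v[Y_t]/w[Y_t]$ and $G$ by $v[Y_t]/b[Y_t]$.
3. Let $F_i=\int_{i-1}^iF$ and $G_i=\int_{i-1}^iG$. Call arm $i$ *high* if $F_i\ge G_i$, and *low* otherwise.
4. Start from $[j_1,j_2]=[0,K]$. While $j_1<j_2$, let $i=\lceil(j_1+j_2)/2\rceil$, and set $j_2=i-1$ if $i$ is high and $j_1=i$ if it is low. Return $j_1$.

Step 4 makes no pulls. The three functions are piecewise constant with at most $N+1$ pieces, so $O(N^2+N\log K)$ arithmetic operations suffice once $(q,u,v)$ is known.

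**Theorem 1.** *For all $0<a<b<1$ and $0<\delta<1$, Algorithm 1 returns a valid cut with probability at least $1-\delta$. Hence*
$$N^*(K,\delta)\le\Big\lceil\mathcal T\Big(\ln K,\ \ln\frac{2\lceil\log_2(K+1)\rceil}{\delta}\Big)\Big\rceil .$$

*Proof.* Since $qu[Y]+\bar qv[Y]=w[Y]$, the integral of $W$ remains $K$.

The quantity $\ln\frac{u[Y]}{w[Y]}+\mu_1\ln\frac{u[Y]}{a[Y]}$ is affine in $Y$, with slope $\theta_u-\theta_w+\mu_1(\theta_u-\theta_a)=0$. It therefore equals its mean under $\mathrm{Ber}(u)$, which is $\Gamma$ by (7). In the same way, $\ln\frac{v[Y]}{w[Y]}+\mu_2\ln\frac{v[Y]}{b[Y]}=\Gamma$.

At the end of Step 2 we thus have $WF^{\mu_1}G^{\mu_2}=e^{N\Gamma}$ at every point. Hölder's inequality on $(i-1,i]$ gives
$$K\,F_i^{\mu_1}G_i^{\mu_2}\ \ge\ e^{N\Gamma}\ \ge\ e^{T\Gamma}=K\,e^{(\mu_1+\mu_2)\ell}.$$
So $\max(F_i,G_i)\ge e^\ell$ for every arm and every sequence of outcomes.

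Suppose $\alpha_i\le a$, and fix $z\in(i-1,i]$. The value $F(z)$ changes only when the pulled arm has index at most $i$, and hence BLER at most $a$. Since $u>a$, the multiplier then has conditional mean at most $1$. Thus $\mathbb EF_i\le1$, and by Markov's inequality arm $i$ is high with probability at most $e^{-\ell}$. Symmetrically, an arm with $\alpha_i\ge b$ is low with probability at most $e^{-\ell}$.

The valid cuts form an interval $[j_-,j_+]$, where $j_-=\#\{i:\alpha_i\le a\}$ and $j_+=\#\{i:\alpha_i<b\}$. If the output is below $j_-$, then $j_-$ was discarded in Step 4 because some arm $i\le j_-$ was high. That arm lies on the path to the leaf $j_-$ in the fixed search tree, and this path contains at most $m$ arms. This event has probability at most $me^{-\ell}=\delta/2$. An output above $j_+$ is treated in the same way. ∎

## V. No Further Reduction in the Sample Complexity

From now on $(\alpha,\epsilon)$ is admissible. We use two families of instances, each with a single jump at a hidden cut $J$.

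- In the first family the BLER jumps from $a$ to $v$, so every answer below $J$ is wrong.
- In the second it jumps from $u$ to $b$, so every answer above $J$ is wrong.

We construct feedback that is plausible under both families and yet does not reveal $J$. The difficulty is that the algorithm controls the probability $s$ of pulling an arm to the left of $J$, while $u$ and $v$ must be fixed in advance. Subsections A–C produce a suitable response for every $s$.

The reflection $x\mapsto1-x$ preserves admissibility and sends $(a,b,q,u,v)$ to $(1-b,1-a,\bar q,1-v,1-u)$. We write
$$r=\frac q{\bar q},\qquad A(x)=\frac{d(x,a)}{d(u,a)},\qquad B(y)=\frac{d(y,b)}{d(v,b)} .$$

### A. A Log-Concavity Bound on the Information

We use Prékopa's theorem [10]: integrating a log-concave function over some of its variables gives a log-concave function of the others.

**Lemma 2.** *The minimizer in (6) is unique. If $0<s<1$ and $a<x<y<b$ satisfy*
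$$s\,d(x,a)\le E,\qquad(1-s)\,d(y,b)\le E,\qquad A(x)^qB(y)^{\bar q}\ge1,$$
*then $I(s;x,y)\le R$.*

*Proof.* Let $p(t)=e^t/(1+e^t)$. For $s_1,s_2>0$ put $\tilde I=s_1d(x,z)+s_2d(y,z)$, where $z=(s_1x+s_2y)/(s_1+s_2)$. Since $\partial d(x,z)/\partial\theta_z=z-x$,
$$\tilde I=\int_{\theta_x}^{\theta_y}\min\{s_1(p(t)-x),\,s_2(y-p(t))\}\,dt,\qquad d(x,a)=\int_{\theta_a}^{\theta_x}(x-p(t))\,dt .$$
By (3), $p(t)-p(t')$ is log-concave on $\{t>t'\}$. A minimum of log-concave functions is log-concave. Prékopa's theorem therefore shows that $\tilde I$, $d(x,a)$ and, similarly, $d(y,b)$ are log-concave in $(\ln s_1,\ln s_2,\theta_x,\theta_y)$. In these variables
$$\Psi=R\ln\tilde I+\mu_1E\ln\big(s_1d(x,a)\big)+\mu_2E\ln\big(s_2d(y,b)\big)$$
is concave. By Lemma 1, its gradient at $(s_1,s_2,x,y)=(q,\bar q,u,v)$ is $(q\Gamma,\bar q\Gamma,0,0)$.

Put $e_1=s\,d(x,a)/E$ and $e_2=(1-s)\,d(y,b)/E$. The tangent plane inequality reads
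$$R\ln\frac{I(s;x,y)}R+\mu_1E\ln e_1+\mu_2E\ln e_2\le-\Gamma\,d(q,s).\tag{8}$$
At any minimizer of (6) the left side vanishes. This forces $s=q$, and then $e_1=e_2=1$ forces $(x,y)=(u,v)$.

Under the hypotheses of the lemma,
$$q\ln e_1+\bar q\ln e_2=-d(q,s)+\ln\big(A(x)^qB(y)^{\bar q}\big)\ge-d(q,s).$$
Substituting this in (8) and using (7) gives
$$R\ln\frac{I(s;x,y)}R\le q\,d(u,w)\ln e_1+\bar q\,d(v,w)\ln e_2\le0 .\qquad∎$$

### B. The Cost of Moving Away from the Optimal Channel

For $\rho,A>0$ let $\varphi_\rho(A)=\int_1^A(1-t^{-\rho})\,dt$. This is positive for $A\ne1$ and increasing for $A\ge1$.

**Lemma 3.** *We have $3/4\le r\le4/3$. For all $x,y\in(a,b)$,*
$$\frac{d(x,u)}{d(u,a)}\le\varphi_r(A(x)),\qquad \frac{d(y,v)}{d(v,b)}\le\varphi_{1/r}(B(y)).\tag{9}$$

*Proof.* By reflection it suffices to prove $r\ge3/4$ and the first inequality. Taylor's formula for $\ln(1+e^\theta)$ gives
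$$\nu(x,z):=\frac{d(x,z)}{\sigma_x^2(\theta_x-\theta_z)^2}=\int_0^1(1-t)\,\frac{\sigma^2_{p(\theta_x+t(\theta_z-\theta_x))}}{\sigma_x^2}\,dt .\tag{10}$$
Steps 1–3 treat case 1 of admissibility. There $\varrho\le3$, so $\theta_b-\theta_a\le\ln9$.

*Step 1: bounds on $\nu$.* The derivative of $\ln\sigma_x^2$ with respect to $\theta_x$ is $1-2x$. Let $M=\max_{[a,b]}|1-2x|$. We claim that $M(\theta_b-\theta_a)\le\ln3$.

It suffices to take $\alpha\le\frac12$ and $\epsilon=\alpha/2$. Then $M=1-\alpha$. With $\omega=\alpha/(1-\alpha)\le1$, convexity of $\ln\frac{2+\omega}{2-\omega}$ on $[0,1]$ gives
$$\theta_b-\theta_a=\ln3+\ln\frac{2+\omega}{2-\omega}\le(1+\omega)\ln3=\frac{\ln 3}{M}.$$

Let $g(\tau)=\int_0^1(1-t)e^{\tau t}dt$. This function is increasing and log-convex, with $g(0)=\frac12$ and $g(\ln3)=(2-\ln3)/\ln^23<\frac34$. By (10), $\nu(x,z)$ lies between $g(-M|\theta_x-\theta_z|)$ and $g(M|\theta_x-\theta_z|)$. With $\tau_1=M(\theta_u-\theta_a)$ and $\tau_2=M(\theta_b-\theta_v)$, it follows that
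$$\nu(x,a)\le\frac34,\qquad \frac{\nu(v,b)}{\nu(u,a)}\le\frac{g(\tau_2)}{g(-\tau_1)}\le\frac{g(\tau_1+\tau_2)}{g(0)}\le\frac32 .\tag{11}$$

*Step 2: $r\ge3/4$.* Suppose $r<3/4$. We contradict (7) by showing that $\mu_2d(v,b)<\mu_1d(u,a)$ and $d(v,w)<d(u,w)$.

We have $d(v,b)=r\,d(u,a)$ and $v-w=r(w-u)$. Also $1\le\sinh(t)/t\le4/(3\ln3)$ for $0<t\le\ln3$. Hence (3) and (11) give
$$\frac{\mu_2d(v,b)}{\mu_1d(u,a)}=\frac{\sigma_v(\theta_v-\theta_w)}{\sigma_u(\theta_w-\theta_u)}\sqrt{r\,\frac{\nu(v,b)}{\nu(u,a)}}\le\frac{4r}{3\ln3}\sqrt{\frac{3r}2}<\frac{\sqrt{9/8}}{\ln3}<1 .$$

Next, $d(v,z)-d(u,z)$ decreases in $z$, and $w>w_0:=(3u+4v)/7$. So it suffices to show $d(v,w_0)<d(u,w_0)$. Write $d(x,z)=h(x,z)+h(1-x,1-z)$, where
$$h(x,z)=x\ln\frac xz-x+z=(x-z)^2\int_0^1\frac{(1-t)\,dt}{z+t(x-z)} .$$
With $\Delta=(v-u)/7$ we have $v=w_0+3\Delta$ and $u=w_0-4\Delta$. The integral formula shows that $h(v,w_0)<h(u,w_0)$.

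Put $z=1-w_0$. The same formula shows that $h(z-3\Delta,z)/h(z+4\Delta,z)$ is an increasing function of $\Delta/z$. The inequality $1-u\le3(1-v)$ means $\Delta/z\le2/13$. The ratio is therefore at most $h(7,13)/h(21,13)$, where
$$h(7,13)=6-7\ln\tfrac{13}7<1.7,\qquad h(21,13)=21\ln\tfrac{21}{13}-8>2 .$$
Thus $h(1-v,1-w_0)<h(1-u,1-w_0)$, which completes the contradiction.

*Step 3: inequality (9).* Regard $\lambda=\theta_x-\theta_a$ and $P=d(x,u)/d(u,a)$ as functions of $A=A(x)$. Let $\lambda_1=\theta_u-\theta_a$. Then
$$\frac{d\ln\lambda}{d\ln A}=\nu(x,a)\le\frac34\le r,\qquad \frac{dP}{dA}=1-\frac{\lambda_1}\lambda .$$
Hence $dP/dA\le1-A^{-r}$ for $A\ge1$, and $dP/dA\ge1-A^{-r}$ for $A\le1$. Since $P=0$ at $A=1$, integration in either direction gives $P\le\varphi_r(A)$.

*Step 4: the case $\alpha=\frac12$.* Uniqueness of the minimizer and reflection give $r=1$ and $u=1-v<\frac12$. By (10), $\nu(x,a)\le\frac12$ for $x\le u$, so the argument of Step 3 covers these $x$.

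For $x>u$ put $X=(x-u)\lambda_1/d(u,a)$. The bound $d(x,u)\le(x-u)^2/\sigma_u^2$ gives $P\le\nu(u,a)X^2\le X^2/2$. By (4), $A=1+X+P\le e^X$. Hence $P=A-1-X\le A-1-\ln A=\varphi_1(A)$. ∎

### C. A Response to Every Sampling Proportion

**Lemma 4.** *For every $s\in[0,1]$ there are $a<x\le y<b$, depending measurably on $s$, such that*
$$s\,d(x,a)+(1-s)\,d(y,v)\le E,\tag{12}$$
$$s\,d(x,u)+(1-s)\,d(y,b)\le E,\tag{13}$$
$$I(s;x,y)\le R.\tag{14}$$
*Each of the four divergences in (12) and (13) is $O(E)$, and $(y-x)^2=O(\sigma^2R)$.*

*Proof.* By reflection assume $s\ge q$. For $A_0\in[q,1]$ put
$$B_0=A_0^{-r},\qquad P=\varphi_r(A_0),\qquad Q=\varphi_{1/r}(B_0).$$
Then $A_0^qB_0^{\bar q}=1$ and $1\le B_0\le(1+1/r)^r\le e$. We have the identity
$$qQ+\bar qP=qB_0+\bar qA_0-A_0B_0 .\tag{15}$$
To check it, write $A_0=e^{-\bar q\tau}$ and $B_0=e^{q\tau}$. Both sides vanish at $\tau=0$, and both have derivative $q^2B_0-\bar q^2A_0-(q-\bar q)A_0B_0$.

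Rearranging (15) gives
$$(q-P)(\bar q-Q)=(A_0-q)(B_0-\bar q)+PQ .\tag{16}$$
The right side is positive for all $A_0\in[q,1]$. Both factors on the left are positive at $A_0=1$, so by continuity $P<q$ and $Q<\bar q$ throughout.

Choose $A_0$ as the smallest solution in $[q,1]$ of
$$s\,\frac{A_0-q}{q}=(1-s)\,\frac{\bar q-Q}{\bar q}.\tag{17}$$
A solution exists, because the left side is at most the right side at $A_0=q$ and at least the right side at $A_0=1$. The smallest solution is nonincreasing in $s$, and hence measurable. By (16) and (17),
$$(1-s)\frac{B_0-\bar q}{\bar q}=s\,\frac{(A_0-q)(B_0-\bar q)}{q(\bar q-Q)}\le s\,\frac{q-P}q .$$
Equation (17) and this inequality can be rewritten as
$$\frac{sA_0}q+\frac{(1-s)Q}{\bar q}=1,\qquad \frac{sP}q+\frac{(1-s)B_0}{\bar q}\le1 .\tag{18}$$

Let $x\in(a,u]$ satisfy $A(x)=A_0$. If $B(x)>B_0$, let $y\in(x,v]$ satisfy $B(y)=B_0$. Otherwise let $y=x$. In both cases $1\le B(y)\le B_0$, so Lemmas 1 and 3 give
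$$d(x,a)=\frac{A_0E}q,\qquad d(x,u)\le\frac{PE}q,\qquad d(y,b)\le\frac{B_0E}{\bar q},\qquad d(y,v)\le\frac{QE}{\bar q}.$$
These are all $O(E)$, and (18) yields (12) and (13).

If $x=y$ or $s=1$, the information is zero. Otherwise (14) follows from Lemma 2.

Finally, suppose $x<y$ and let $s_0=qB_0/(qB_0+\bar qA_0)$. Both $s_0d(x,a)$ and $(1-s_0)d(y,b)$ equal $EA_0B_0/(qB_0+\bar qA_0)$, which is at most $E$ by (15). Lemma 2 gives $I(s_0;x,y)\le R$. Since $s_0$ is bounded away from $0$ and $1$, (5) gives $(y-x)^2=O(\sigma^2R)$. ∎

### D. The Lower Bound

We now change measure to an auxiliary channel, following Haroutunian [11]. With feedback, the resulting likelihood ratios need not concentrate. Augustin's proof of the sphere-packing bound, completed by Nakiboğlu [12], gives up a little rate to overcome this. We follow that principle with a different device: a weak Gaussian signal about $J$, which is used only to generate the feedback.

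**Theorem 2.** *Let $(\alpha,\epsilon)$ be admissible, $\delta\le1/3$, $k=\ln K$ and $\ell=\ln(1/\delta)$. There is a constant $c=c(\varrho)$ with the following property. For $\kappa\ge1$ put*
$$k'=k-c(\sqrt k+\kappa),\qquad \ell'=\max\big\{0,\ \ell-c(\sqrt\ell+\ell/\sqrt\kappa)\big\}.$$
*If $k'>0$, then $N^*(K,\delta)\ge\mathcal T(k',\ell')$.*

*Proof.* Suppose that $N^*(K,\delta)\le T=\mathcal T(k_0,\ell_0)$ for some $k_0,\ell_0>0$. Take $q,u,v,R,E$ for the pair $(k_0,\ell_0)$. We show that, for a constant $c_0$,
$$0.9\le2\delta\,e^{\ell_0+c_0(\sqrt{\ell_0}+\ell_0/\sqrt\kappa)}+K^{-1}e^{k_0+c_0(\sqrt{k_0}+\kappa)} .\tag{19}$$
Fix an algorithm with failure probability at most $\delta$, padded to make exactly $N=\lfloor T\rfloor$ pulls $i_1,\dots,i_N$. Let $\hat J$ be its output.

*Step 1: four measures.* Under each measure $J$ is uniform on $\{0,\dots,K\}$. Let $\xi_t=\mathbf 1\{i_t\le J\}$ and $\eta=\sqrt{\kappa/T}$. Along with $Y_t$ we generate a real number $Z_t$, which the algorithm does not see. The two are independent given $J$ and the past. Let $\mathcal F_t$ be generated by the algorithm's random seed and the pairs $(Y_1,Z_1),\dots,(Y_t,Z_t)$.

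Define $\mathbb P_0$ recursively. Let $s_t=\mathbb P_0(\xi_t=1\mid\mathcal F_{t-1})$, and let $(x_t,y_t)$ be the pair that Lemma 4 assigns to $s_t$. Put
$$p_t=\xi_tx_t+(1-\xi_t)y_t,\qquad w_t=s_tx_t+(1-s_t)y_t .$$
Draw $Y_t\sim\mathrm{Ber}(p_t)$ and $Z_t\sim\mathcal N(\eta\xi_t,1)$.

The quantities $s_t,x_t,y_t,w_t$ are now fixed functions of the seed and the past observations. The table lists $\mathbb P_0$ together with three further measures.

| Measure | Mean of $Y_t$ if $\xi_t=1$ | Mean of $Y_t$ if $\xi_t=0$ | Law of $Z_t$ |
|---|---|---|---|
| $\mathbb P_0$ | $x_t$ | $y_t$ | $\mathcal N(\eta\xi_t,1)$ |
| $\mathbb P_1$ | $a$ | $v$ | $\mathcal N(\eta\xi_t,1)$ |
| $\mathbb P_2$ | $u$ | $b$ | $\mathcal N(\eta\xi_t,1)$ |
| $\mathbb P_3$ | $w_t$ | $w_t$ | $\mathcal N(0,1)$ |

Given $J$, the measures $\mathbb P_1$ and $\mathbb P_2$ run the algorithm on fixed ordered instances. Under $\mathbb P_3$ the output is independent of $J$. Therefore
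$$\mathbb P_1(\hat J<J)\le\delta,\qquad \mathbb P_2(\hat J>J)\le\delta,\qquad \mathbb P_3(\hat J=J)=\frac1{K+1}.\tag{20}$$

*Step 2: the likelihood ratios.* All expectations below are under $\mathbb P_0$. Fix $j\in\{1,2,3\}$ and let $\Lambda_j=\ln(d\mathbb P_0/d\mathbb P_j)$. Let $f_t$ and $f_t'$ be the divergences of $x_t$ and $y_t$ from the corresponding entries in the row of $\mathbb P_j$. The contribution of $Y_1,\dots,Y_N$ to $\Lambda_j$ is
$$\sum_t\big(s_tf_t+(1-s_t)f_t'\big)+D_j+M_j,\qquad D_j=\sum_t(f_t-f_t')(\xi_t-s_t).$$
Here $M_j$ is the sum of the centred log-likelihood increments, a martingale for the filtration $\sigma(J)\vee\mathcal F_t$.

By (12)–(14), the first sum is at most $\ell_0$ for $j=1,2$ and at most $k_0$ for $j=3$. By Lemma 4, $f_t$ and $f_t'$ are $O(E)$ for $j=1,2$. For $j=3$ they are $O((y_t-x_t)^2/\sigma^2)=O(R)$. Thus (5) gives $\mathbb EM_j^2=O(\ell_0)$ for $j=1,2$, and $\mathbb EM_3^2=O(k_0)$.

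To bound $D_j$ we use the two representations
$$\xi_t-s_t=\frac{(Z_t-\eta s_t)-(Z_t-\eta\xi_t)}{\eta}=\frac{(Y_t-p_t)-(Y_t-w_t)}{y_t-x_t},\tag{21}$$
of which the second requires $x_t<y_t$. The terms $Z_t-\eta s_t$ and $Y_t-w_t$ are martingale differences for $\mathcal F_t$. The other two are martingale differences for $\sigma(J)\vee\mathcal F_t$. All coefficients are $\mathcal F_{t-1}$-measurable. Each representation therefore writes $D_j$ as a difference of two martingale sums, whose second moments we bound separately.

For $j=1,2$ the first representation gives
$$\mathbb ED_j^2=O\big(NE^2(1+\eta^2)/\eta^2\big)=O(\ell_0^2/\kappa+\ell_0),$$
where we used $E\le\ln\varrho$.

For $j=3$ the terms with $x_t=y_t$ vanish. The second representation, applied to the remaining terms, gives
$$\mathbb ED_3^2=O\Big(\sum_t\mathbb E\frac{(y_t-x_t)^2}{\sigma^2}\Big)=O(k_0).$$

The variables $Z_t$ contribute only to $\Lambda_3$. Their contribution is
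$$\sum_t\eta\xi_t(Z_t-\eta\xi_t)+\tfrac12\sum_t\eta^2\xi_t .$$
The first sum has second moment at most $\kappa$, and the second is at most $\kappa/2$.

*Step 3: change of measure.* By Chebyshev's inequality, for a suitable $c_0$ the event
$$\Lambda_1,\Lambda_2\le\ell_0+c_0(\sqrt{\ell_0}+\ell_0/\sqrt\kappa),\qquad \Lambda_3\le k_0+c_0(\sqrt{k_0}+\kappa)$$
has $\mathbb P_0$-probability at least $0.9$. Split it according to whether $\hat J<J$, $\hat J>J$ or $\hat J=J$. Changing measure to $\mathbb P_1,\mathbb P_2,\mathbb P_3$ respectively and applying (20) proves (19).

Now take $c=c_0+2$ and $k_0=k'$. The last term of (19) is then at most $e^{-2}$. If $\ell'>0$, take $\ell_0=\ell'$. Since $\ell>1$, the right side of (19) is at most $3e^{-2}<0.9$. If $\ell'=0$, let $\ell_0\downarrow0$. The right side then tends to at most $2/3+e^{-2}<0.9$. In both cases (19) fails, so $N^*(K,\delta)>\mathcal T(k',\ell_0)\ge\mathcal T(k',\ell')$. ∎

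## VI. Results and Comparison with Other Approaches

In this section $k=\ln K$ and $\ell=\ln(1/\delta)$.

### A. The Optimal Budget

**Theorem 3.** *For admissible $(\alpha,\epsilon)$, as $K\to\infty$,*
$$N^*(K,\delta)=\Big(1+O\big((\ln K)^{-1/3}\big)\Big)\,\mathcal T\big(\ln K,\ln(1/\delta)\big),$$
*uniformly in $0<\delta\le1/3$. The implied constant is absolute when $\epsilon\le\frac12\min(\alpha,1-\alpha)$.*

*Proof.* We first show that, for $k_0>0$, $\ell_0\ge0$ and $H/k_0\ge 0$ below a small constant,
$$\mathcal T(k_0,\ell_0+H)\le\Big(1+O\big(\sqrt{H/k_0}\big)\Big)\,\mathcal T(k_0,\ell_0).\tag{22}$$
By taking a limit we may assume $\ell_0>0$. Take the minimizer for $(k_0,\ell_0)$. For small $t>0$ put $u'=u+t(w-u)$ and $v'=v-t(v-w)$.

The $q$-mixture of $u'$ and $v'$ is still $w$. Convexity of $d(\cdot,w)$ and (5) give $I(q;u',v')\ge(1-c_1t)R$. By (4), (5) and the bounds on $r$,
$$q\,d(u',a)\ge E+q\,d(u',u)\ge E+c_2t^2R .$$
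Likewise $\bar q\,d(v',b)\ge E+c_2t^2R$. Here $c_1,c_2$ are positive constants. Hence
$$\mathcal T\big((1-c_1t)k_0,\ \ell_0+c_2t^2k_0\big)\le\mathcal T(k_0,\ell_0).$$
Choosing $c_2t^2k_0=H$ and using homogeneity and monotonicity proves (22).

For the upper bound, apply Theorem 1 and (22) with $H=\ln(2m)=O(\ln k)$. The relative error is $O(\sqrt{(\ln k)/k})$. This includes the rounding, because $\mathcal T(k,\ell)\ge k/\ln2$.

For the lower bound, apply Theorem 2 with $\kappa=k^{2/3}$, and let $H=c^2k^{1/3}$. Since $c\sqrt\ell\le\ell k^{-1/3}+H$, there is $\zeta=O(k^{-1/3})$ with $k'\ge(1-\zeta)k$ and $\ell'+H\ge(1-\zeta)\ell$. Therefore
$$(1-\zeta)\,\mathcal T(k,\ell)\le\mathcal T(k',\ell'+H)\le\big(1+O(k^{-1/3})\big)\,\mathcal T(k',\ell'),$$
and $\mathcal T(k',\ell')\le N^*(K,\delta)$. ∎

The formula simplifies in three regimes. With $z_s=sa+(1-s)b$, define
$$S(s)=\sqrt s\,\sigma_a(\theta_{z_s}-\theta_a)+\sqrt{1-s}\,\sigma_b(\theta_b-\theta_{z_s}).$$
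Let $s_*$ be the maximizer of the strictly concave function $I(\cdot\,;a,b)$.

**Corollary 1.** *Let $K\to\infty$ and $\delta\le1/3$.*

*(a) Uniformly over $\epsilon\le\frac12\min(\alpha,1-\alpha)$,*
$$N^*=\Big(1+O\Big(k^{-1/3}+\frac{\epsilon}{\sigma^2}\Big)\Big)\frac{2\sigma^2}{\epsilon^2}\big(\sqrt k+\sqrt{2\ell}\big)^2 .$$

*(b) For fixed admissible $(\alpha,\epsilon)$, if $\ell/k\to0$ and $\ell/\ln k\to\infty$, then*
$$N^*=\frac kC+(1+o(1))\,S(s_*)\sqrt{\frac{2k\ell}{C^3}} .$$

*(c) For fixed admissible $(\alpha,\epsilon)$, if $\ell/k\to\infty$, then*
$$\frac{N^*}{\ell}\to\min_{a<x<b}\Big(\frac1{d(x,a)}+\frac1{d(x,b)}\Big).$$

*Proof.* (a) On $[a,b]$ we have $d(x,z)=(1+O(\epsilon/\sigma^2))(x-z)^2/(2\sigma^2)$. Replace $d$ by this quadratic in (6). A value $T$ then imposes lower bounds on the three gaps $y-x$, $x-a$ and $b-y$, whose sum is $2\epsilon$. It is feasible for a given $s$ exactly when
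$$2\epsilon\ge\sqrt{\frac{2\sigma^2}T}\left(\sqrt{\frac k{s(1-s)}}+\sqrt{\frac\ell s}+\sqrt{\frac\ell{1-s}}\right).$$
The right side is smallest at $s=\frac12$. Solving for $T$ and applying Theorem 3 proves (a).

(b) As $\ell/k\to0$ we have $E\le C\ell/k\to0$. Restrict $s$ to a compact subinterval of $(0,1)$ containing $s_*$ and $[3/7,4/7]$. By Lemma 3 it contains $q$. The constraints of Lemma 1 give
$$x-a=\sigma_a\sqrt{2E/s}+O(E),\qquad b-y=\sigma_b\sqrt{2E/(1-s)}+O(E).$$
Expanding $I$ in $x$ and $y$ yields
$$R=\max_s\big[I(s;a,b)-\sqrt{2E}\,S(s)\big]+O(E)=C-(1+o(1))\sqrt{2E}\,S(s_*).$$
Since $T=k/R$ and $E=\ell R/k$, the stated expansion holds for $\mathcal T(k,\ell)$ whenever $\ell/k\to0$. Theorem 1, and Theorem 2 with $\kappa=\sqrt k$, change $k$ by $O(\sqrt k)$ and $\ell$ by a factor $1+o(1)$. Neither change affects the expansion.

(c) The larger of the last two terms of (6) is at least $\ell/d(x,a)+\ell/d(y,b)$, with equality for a suitable $s$. Also $d(y,b)\le d(x,b)$, which gives the lower bound. For the upper bound, fix $x$ at the stated minimum and $y$ slightly above it. The first term of (6) is then $o(\ell)$. Let $y\downarrow x$ and apply Theorem 3. ∎

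### B. Comparison with Earlier Schemes

For small $\epsilon$ and large $K$, the budgets in units of $2\sigma^2/\epsilon^2$ are as follows.

| Scheme | General $\delta$ | $\delta=1/K$ |
|---|---|---|
| PAC binary search [1] | $\log_2K\cdot(\ell+\ln\log_2K)$ | $\approx1.44\,k^2$ |
| Gretta and Price [3] | $k+O(k^{2/3}\ell^{1/3}+\ell)$ | $O(k)$ |
| Algorithm 1 and the lower bound | $(\sqrt k+\sqrt{2\ell})^2$ | $(3+2\sqrt2)\,k$ |

For fixed admissible $(\alpha,\epsilon)$ and any $\ell=o(k)$, Theorem 1 and the expansion in the proof of (b) bound the excess over $k/C$ by $O(\sqrt{k(\ell+\ln k)}/C)$. This is of smaller order than the middle term of (2), including for constant $\delta$. These gains concern large $K$. We claim no numerical improvement for the seven-offset example of [1].

The lower bound also separates our problem from fixed-noise search. If every BLER equals $\frac12\pm\epsilon$, the algorithm of [6] fails after $N$ pulls with probability at most $O(K)\big(\frac12+\sqrt{\frac14-\epsilon^2}\big)^N$; see also [13]. For $\delta=1/K$, $K\to\infty$ and $\epsilon\to0$, a budget of $(2+o(1))\epsilon^{-2}\ln K$ therefore suffices there. By Corollary 1(a), general ordered BLERs with the same target require $(\frac32+\sqrt2+o(1))\epsilon^{-2}\ln K$ pulls, which is about 46% more.

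## VII. Conclusions and Future Work

For admissible parameters and large $K$, the function (6) is the optimal exploration budget to leading order, for every $\delta\le1/3$. Its minimizer supplies both the update rule of an optimal algorithm and the two families of hard instances.

Two questions are left open. When $\alpha\ne\frac12$ and $\epsilon>\frac12\min(\alpha,1-\alpha)$, we have proved only the upper bound, and the missing step is a replacement for Lemma 3. We have also not determined the second-order constant when $\ln(1/\delta)=O(\ln\ln K)$.
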